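\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\base}{\mathsf{base}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}

\title{Sharp Testable Implications of Encouragement Designs\\ with Graded and Bundled Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Huang and Tabord-Meehan characterize the testable implications of encouragement designs in which incentives and treatments are matched one to one. We extend their theorem to designs in which each treatment may be encouraged at any number of ordered intensities and may also belong to one bundle of jointly encouraged treatments. For a general outcome, we give a finite list of explicit inequalities on conditional densities and prove by construction that it is sharp. Once two encouragements share a treatment, the independent set inequalities of Kaido and Ponomarev can fail to be sharp, and so can every system with zero-one coefficients. We also show why the bundles must be disjoint. If a treatment may lie in two bundles, compatibility with the data can be decided in polynomial time, but not by any linear system of polynomial size. If it may lie in three, the problem is NP-complete.
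\end{abstract}

\section{Introduction}
Experiments with several treatment options often assign incentives and leave the choice to the participants. Their analysis then rests on the assumption that an incentive draws people only towards the options it rewards. Bai, Huang and Tabord-Meehan (2026), henceforth BHT, determine exactly what this assumption implies for the data when no instrument value encourages two treatments and no treatment is encouraged twice. Many experiments are not of this kind. A subsidy may be offered in several amounts. A voucher may be valid at several programs. A factorial experiment may hand out two vouchers both separately and together.

We derive the sharp testable implications of a class of designs that allows all three features. Each treatment has a \emph{ladder} of increasingly strong incentives, and further instrument values encourage disjoint \emph{bundles} of treatments. The researcher may specify how the strength of a bundle compares with the rungs of each ladder, or leave this open. The outcome may be continuous or vector-valued. Theorem \ref{thm:main} gives closed-form inequalities when some instrument value encourages nothing, and Theorem \ref{thm:nobase} removes that requirement. The characterization of BHT is the case with no bundles and at most one rung per ladder.

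To see what is new, suppose that either a letter or a subsidy can encourage enrollment in a program. The data reveal how many people each incentive draws away from each combination of an alternative choice and an outcome. If both draw heavily on the same combination, then some people must respond to both. These people have the same outcome in the program whichever incentive brought them there, so the outcome distributions of the two groups of entrants must overlap. This restriction ties the outcomes under one treatment to those under another, and it has no counterpart in a one-to-one design.

We then turn to arbitrary designs. Without an outcome, one inequality is sharp for all of them (Theorem \ref{thm:noY}). With an outcome, the difficulty is governed by the number of bundles that may contain the same treatment, and the values one, two and three give three different answers (Theorem \ref{thm:limits}). Our closed forms do not cover three or more mutually unranked incentives for one treatment. For those we obtain only a linear system of polynomial size, when the outcome has finite support.

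For a binary treatment, the monotonicity assumption of Imbens and Angrist (1994) was shown to be testable by Balke and Pearl (1997), and Kitagawa (2015) proved sharpness for general outcomes. Apart from BHT, the closest work is Kaido and Ponomarev (2025). They bound the total probability of mutually exclusive observations by one, prove that these inequalities are sharp for ``regular'' support restrictions, and recover the result of BHT in this way. They also treat some irregular restrictions through rank-perfect graphs, where the coefficients are again zero or one. Theorem \ref{thm:graph} shows that neither kind of inequality suffices for our designs. Kwon and Roth (2024) and Miranda (2026) obtain sharp results for a binary instrument, the latter by a flow argument. Bai, Huang, Moon, Santos, Shaikh and Vytlacil (2026) handle general support restrictions through a linear system with one unknown per response type. Heckman and Pinto (2018) and Lee and Salani\'e (2026) study identification when incentives may overlap, and the latter derive necessary conditions on choice probabilities. For the model without restrictions on choice, see Bonet (2001), K\'edagni and Mourifi\'e (2020), Song et al.\ (2024) and Boushehrian et al.\ (2026). The last of these proves exponential lower bounds for systems without auxiliary unknowns. The use of flows and submodular functions to test incomplete models goes back to Galichon and Henry (2011).

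Section \ref{sec:setup} defines the model. Section \ref{sec:main} states the inequalities and outlines the construction. Section \ref{sec:ext} compares them with the graph-based inequalities and treats arbitrary designs. Section \ref{sec:inf} comments on inference. All proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}
The treatment $D$ takes values in $\mathcal D=\{0,\dots,J-1\}$ with $J\ge2$. The instrument $Z$ takes values in a finite set $\cZ$ with $|\cZ|\ge2$, each with positive probability. The outcome $Y$ takes values in a Borel subset $\cY$ of a Euclidean space. Potential treatments and outcomes satisfy $D=D_Z$ and $Y=Y_D$. We write $P$ for the law of $(Y,D,Z)$ and $Q$ for the law of $((Y_j),(D_z),Z)$.

A \emph{design} specifies for each $z$ the set $A_z\subseteq\mathcal D$ of treatments that $z$ encourages. At most one value has $A_z=\emptyset$. If there is one, we call it the base state and denote it by $\base$.

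\begin{assumption}\label{as:exog}
$((Y_j:j\in\mathcal D),(D_z:z\in\cZ))$ is independent of $Z$.
\end{assumption}

\begin{assumption}\label{as:default}
There is a $\mathcal D$-valued random variable $j^*$ such that $D_z\in A_z\cup\{j^*\}$ almost surely for all $z$.
\end{assumption}

Following BHT, we call $j^*$ the default choice. Their model is the case in which the nonempty sets $A_z$ are distinct singletons. We always take $j^*$ to be the common value of those $D_z$ that fall outside $A_z$, and to be $D_{z'}$ for a fixed $z'$ if there are none. Thus $j^*$ is one of the potential treatments, and $j^*=D_\base$ if there is a base state.

We call a design \emph{layered} if its values other than $\base$ are divided into two kinds.
\begin{itemize}
\item For each $j$ there are $L_j\ge0$ \emph{rungs} $z_{j1},\dots,z_{jL_j}$, each encouraging $j$ alone.
\item The remaining values form a set $\cB$ of \emph{bundles}, whose sets $A_b$ are pairwise disjoint. A bundle may consist of a single treatment.
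\end{itemize}
For $j\in A_b$, fix integers $0\le\ell_j\le L_j$ and $\max\{1,\ell_j\}\le h_j\le L_j+1$. They express that $b$ encourages $j$ at least as strongly as rung $\ell_j$ and at most as strongly as rung $h_j$. The choice $\ell_j=0$, $h_j=L_j+1$ makes no comparison.

\begin{assumption}\label{as:layer}
Almost surely,
\begin{enumerate}[(i)]
\item $D_{z_{js}}=j$ implies $D_{z_{j,s+1}}=j$, for $1\le s<L_j$;
\item $D_{z_{j\ell_j}}=j$ implies $D_b\in A_b$, for $j\in A_b$ with $\ell_j\ge1$;
\item $D_b=j$ implies $D_{z_{jh_j}}=j$, for $j\in A_b$ with $h_j\le L_j$.
\end{enumerate}
\end{assumption}

We say that $P$ is \emph{compatible} with a set of assumptions if it is generated by some $Q$ that satisfies them. For a layered design, the assumptions are \ref{as:exog}--\ref{as:layer}.

\begin{example}\label{eg:nudge}
A control arm, a letter and a subsidy for program $j$ form a layered design. Take the letter as the only rung, the subsidy as the bundle $\{j\}$, and $(\ell_j,h_j)=(0,2)$.
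\end{example}

\begin{example}\label{eg:fact}
Let $0$ denote nonparticipation and let $1,\dots,n$ be mutually exclusive programs. A person receives no voucher, the voucher for one program, or all $n$ vouchers. Then there is one bundle $\{1,\dots,n\}$, and $L_j=\ell_j=h_j=1$ for $j\ge1$. For $n=2$ this is the $2\times2$ factorial design. Dropping the rung of program $2$ gives a control arm, a restricted voucher and a broader voucher, as in Moving to Opportunity.
\end{example}

\begin{remark}
Assumptions \ref{as:default} and \ref{as:layer} describe exactly the choices that arise from the following utility model, when maximizers are unique. A treatment has its baseline utility unless it is encouraged. Its utility weakly increases along its ladder, starting from the baseline at rung $0$. Under its bundle, its utility lies between those at rungs $\ell_j$ and $h_j$, where rung $L_j+1$ stands for $+\infty$. The assumptions follow by comparing utilities. For the converse, give $j^*$ baseline utility $0$ and all other treatments $-1$. At each rung where $j$ is chosen, give it utility $2$ if it is also chosen under its bundle and $1$ if not. Keep the baseline at the other rungs. Under $b$, give $j\in A_b$ utility $2$ if $D_b=j$, and its utility at rung $\ell_j$ otherwise. The case $L_j=\ell_j=h_j=1$ is therefore a nonseparable form of the strict targeting of Lee and Salani\'e (2026).
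\end{remark}

\section{Main Results}\label{sec:main}
\subsection{Sharp Testable Implications}
Throughout, $x=(k,y)$ denotes a point of $\mathcal D\times\cY$. Let $\nu$ be the average over $z$ of the laws of $Y$ given $Z=z$, and let $\mu$ be the product of counting measure and $\nu$. Let $p_z(x)$ be the $\mu$-density of $(D,Y)$ given $Z=z$, and abbreviate $p_{z_{js}}$ to $p_{js}$.

Suppose first that there is a base state. Put $m=p_\base$, $p_{j0}=m$ and $p_{j,L_j+1}=0$, and define
\begin{align*}
g_{js}(x)&=\big(p_{j,s-1}(x)-p_{js}(x)\big)I\{k\ne j\}, && 1\le s\le L_j+1,\\
r_{js}(x)&=\big(p_{js}(x)-p_{j,s-1}(x)\big)I\{k=j\}, && 1\le s\le L_j .
\end{align*}
These describe the people who first switch to $j$ at rung $s$. The function $g_{js}$ records where they come from, and $r_{js}$ records where they arrive. The index $L_j+1$ collects those whom no rung moves. For $j\in A_b$, also define
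\[
r_{j,L_j+1}(x)=p_b(x)I\{k=j\},\qquad c_j(x)=p_{j\ell_j}(x)-p_b(x)I\{k\notin A_b\}.
\]
Let $H_b=\{(j,s):j\in A_b,\ 1\le s\le h_j\}$. For $S\subseteq H_b$, put
\begin{align*}
G_b(x,S)&=\sum_{j\in A_b}\Big[\sum_{s\le\ell_j:\,(j,s)\in S}g_{js}(x)+\min\Big\{c_j(x),\sum_{s>\ell_j:\,(j,s)\in S}g_{js}(x)\Big\}\Big],\\
R_b(x,S)&=\sum_{(j,s)\in H_b\setminus S}r_{js}(x),\\
\varphi_{b,S}(x)&=\max\big\{0,\ m(x)-G_b(x,S),\ p_b(x)-R_b(x,S)\big\}.
\end{align*}

\begin{theorem}\label{thm:main}
In a layered design with a base state, $P$ is compatible if and only if
\begin{enumerate}[\rm(a)]
\item all the functions $g_{js}$, $r_{js}$ and $c_j$ are nonnegative $\mu$-almost everywhere, and
\item for every $b\in\cB$ and every $S\subseteq H_b$,
\begin{equation}\label{eq:main}
\int\varphi_{b,S}\,d\mu\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

The number of conditions does not depend on the support of the outcome. For $S=\emptyset$ and $S=H_b$, the integrand is at least a probability density, so \eqref{eq:main} is a pointwise restriction. The other sets $S$ link different treatments.

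\begin{example}
In Example \ref{eg:nudge}, write $z$ for the letter. The pointwise conditions say that $p_z$ and $p_b$ are at least $m$ where $k=j$ and at most $m$ elsewhere. One further inequality remains, from $S=\{(j,2)\}$:
\[
\int_{k\ne j}(m-p_z-p_b)_+\,d\mu\le\int_{k=j}\big(\min\{p_z,p_b\}-m\big)\,d\mu .
\]
Its two sides are a lower and an upper bound on the share of people moved by both incentives.
\end{example}

\begin{example}
In the $2\times2$ factorial design, write $p_1$ and $p_2$ for the densities under the single vouchers. The sharp implications are
\begin{gather*}
p_1+p_2-m\le p_b\le\min\{p_1,p_2\}\quad\text{where }k=0,\\
p_2\le\min\{m,p_b\}\quad\text{and}\quad\max\{m,p_b\}\le p_1\quad\text{where }k=1,\\
\int_{k=1}\max\{m,p_b\}\,d\mu+\int_{k=2}(m+p_b-p_1-p_2)_+\,d\mu\le P\{D=1\mid Z=z_{11}\},
\end{gather*}
together with the last two lines with the programs interchanged. The two integrals bound disjoint groups who take program $1$ when given its voucher alone. The first group takes it with no voucher or with both. The second takes program $2$ in both of those situations.
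\end{example}

\begin{remark}\label{rem:forbid}
One may further assume that people with default $k$ never move to a given $j\ne k$ under $b$. Theorem \ref{thm:main} then holds after deleting the term for $j$ from $G_b((k,y),S)$. In the three-arm design of Example \ref{eg:fact}, forbidding moves between programs $1$ and $2$ under the broader voucher leaves the seven response types in Table V of Heckman and Pinto (2018).
\end{remark}

Without a base state, $m$ is not observed and has to be eliminated. Let $\varphi_{b,S}(x;t)$ be $\varphi_{b,S}(x)$ with $m(x)$ replaced by $t$ wherever it occurs. This function is convex and piecewise linear in $t$. With $\max\emptyset=0$, define
\[
M(x)=\max_{z:\,k\notin A_z}p_z(x),\qquad
U(x)=\begin{cases}p_{k1}(x)&\text{if }L_k\ge1,\\ \sum_zp_z(x)&\text{if }L_k=0.\end{cases}
\]

\begin{theorem}\label{thm:nobase}
In a layered design without a base state, $P$ is compatible if and only if
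\begin{enumerate}[\rm(a)]
\item almost everywhere, $M\le U$, $g_{js}\ge0$ and $r_{js}\ge0$ for $s\ge2$, and $c_j\ge0$ whenever $\ell_j\ge1$; and
\item for all $\lambda\in\mathbf R$ and all weights $w_{b,S}\ge0$,
\begin{equation}\label{eq:nobase}
\int\min_{M(x)\le t\le U(x)}\Big\{\sum_{b,S}w_{b,S}\,\varphi_{b,S}(x;t)-\lambda t\Big\}\,d\mu(x)\le\sum_{b,S}w_{b,S}-\lambda .
\end{equation}
\end{enumerate}
Finitely many pairs $(w,\lambda)$, depending only on the design, suffice in {\rm(b)}. One may take generators of the extreme rays of the cones into which $\{(w,\lambda):w\ge0\}$ is cut by the hyperplanes $\sum_{b,S}n_{b,S}w_{b,S}=\lambda$, where the $n_{b,S}$ are integers with $1-|A_b|\le n_{b,S}\le1$.
\end{theorem}

The weights disappear when ladders and bundles concern different treatments.

\begin{corollary}\label{cor:disjoint}
Consider a layered design, with or without a base state, in which $L_j=0$ for every $j$ that lies in a bundle. Then $P$ is compatible if and only if
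\begin{enumerate}[\rm(a)]
\item $\int M\,d\mu\le1$;
\item almost everywhere, $g_{js}\ge0$ and $r_{js}\ge0$ for $s\ge2$, and $M(j,y)\le p_{j1}(j,y)$ whenever $L_j\ge1$;
\item $\int\max\{M(j,y),p_b(j,y)\}\,d\nu(y)\le P\{D\in A_b\mid Z=b\}$ for all $b\in\cB$ and $j\in A_b$.
\end{enumerate}
\end{corollary}

If there are no bundles and every $L_j\le1$, then (a) and (b) are the two conditions of Theorem 4.1 in BHT, written in terms of densities.

\subsection{Constructive Proof of Sharpness}
BHT construct $Q$ by sorting the densities $p_z(x)$ separately at each $x$. With a bundle, decisions at different $x$ must be coordinated. A person whom $b$ moves to $j$ may also be moved there by the ladder of $j$, and must show the same outcome both times.

On $\{j^*\ne j\}$, let $\tau_j$ be the first rung at which $j$ is chosen, with $\tau_j=L_j+1$ if there is none. The people who leave their default under $b$ fall into the groups
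\[
E_{js}=\{j^*\ne j,\ D_b=j,\ \tau_j=s\},\qquad(j,s)\in H_b .
\]
For $i\in H_b$, let $u_i$ be the density of the points $(j^*,Y_{j^*})$ that group $i$ leaves, and let $v_i$ be the density of the points $(D_b,Y_{D_b})$ at which it arrives. Let $e$ be the density of those who stay. These nonnegative functions must satisfy
\begin{gather}
e+\sum_iu_i=m,\qquad e+\sum_iv_i=p_b,\label{eq:F1}\\
u_i\le g_i,\qquad v_i\le r_i,\qquad\sum_{s>\ell_j}u_{js}\le c_j,\label{eq:F2}\\
\int u_i\,d\mu=\int v_i\,d\mu,\label{eq:F3}
\end{gather}
for $i\in H_b$ and $j\in A_b$. We show that any solutions, one for each bundle, can be assembled into a distribution $Q$.

Only the finitely many equations \eqref{eq:F3} connect different $x$. The key fact is that $S\mapsto m(x)-\varphi_{b,S}(x)$ is submodular. For each ordering of $H_b$, the positive and negative parts of its successive increments solve \eqref{eq:F1} and \eqref{eq:F2}. The inequalities \eqref{eq:main} guarantee that some mixture over orderings also solves \eqref{eq:F3}. One finite mixture serves all $x$, so no discretization of the outcome is needed.

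\section{Extensions}\label{sec:ext}
\subsection{Comparison with Graph-Based Inequalities}
Let $2\le|\cY|<\infty$. A \emph{cell} $(z;k,y)$ has probability $P\{D=k,Y=y\mid Z=z\}$. A \emph{type} is a value of $((Y_j),(D_z))$ allowed by the assumptions. Two cells are \emph{exclusive} if no type produces both. The independent set inequalities of Kaido and Ponomarev (2025) say that the probabilities of pairwise exclusive cells sum to at most one.

\begin{theorem}\label{thm:graph}
\begin{enumerate}[\rm(a)]
\item Consider any design with $|\cZ|\ge3$, under Assumptions \ref{as:exog} and \ref{as:default} alone. The independent set inequalities are sharp if and only if the sets $A_z$ are pairwise disjoint.
\item Consider Example \ref{eg:fact} with a binary outcome. If $n=2$, the independent set inequalities are not sharp. If $n\ge3$, no system of linear inequalities with coefficients in $\{0,1\}$ on the cell probabilities is sharp.
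\end{enumerate}
\end{theorem}

\subsection{Arbitrary Designs}
We now let the sets $A_z$ be arbitrary and impose Assumptions \ref{as:exog} and \ref{as:default} only. If the outcome is ignored, Theorem 3.1 of BHT extends to every design.

\begin{theorem}\label{thm:noY}
A distribution of $(D,Z)$ is compatible if and only if
\[
\sum_{j\in\mathcal D}\ \max_{z:\,j\notin A_z}P\{D=j\mid Z=z\}\le1 .
\]
\end{theorem}

Even a binary outcome changes this. For finite $\cY$, the compatible arrays of cell probabilities form a polytope $\mathcal P$, the convex hull of the zero-one arrays produced by the types. A \emph{linear description} of $\mathcal P$ is a linear system, possibly with auxiliary unknowns, whose solution set projects onto $\mathcal P$. Its size is its number of inequalities. Define the overlap of the design as
\[
\omega=\max_j\#\{z:j\in A_z,\ |A_z|\ge2\}.
\]
Layered designs have $\omega\le1$. In the statements on running time, the input is the design and a rational array.

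\begin{theorem}\label{thm:limits}
\begin{enumerate}[\rm(a)]
\item If $\omega\le1$, then $\mathcal P$ has a linear description of size polynomial in $J$, $|\cZ|$ and $|\cY|$.
\item For designs with $\omega\le2$, membership in $\mathcal P$ can be decided in polynomial time. However, there are designs with $\omega=2$, a base state, a binary outcome and arbitrarily large $J$ for which every linear description has size $2^{\Omega(\sqrt J)}$.
\item For designs with $\omega\le3$, membership is NP-complete, even with a base state, a binary outcome and $|A_z|\le2$ for all $z$.
\end{enumerate}
\end{theorem}

The designs in part (b) would be layered if each program lay in one bundle instead of two. By part (c), unless $\mathrm{NP}=\mathrm{coNP}$, general designs admit no sharp system of linear inequalities whose members have polynomial length and can be recognized in polynomial time. A violated member would otherwise certify incompatibility.

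\section{Inference}\label{sec:inf}
For a finite outcome, condition (a) of Theorem \ref{thm:main} and \eqref{eq:F1}--\eqref{eq:F3} form a linear system in the cell probabilities with known coefficients. Without a base state, $m$ joins the unknowns as a probability vector. After adding slack variables, the system has the form studied by Fang et al.\ (2023). It has $O(J|\cY|(J+|\cZ|))$ unknowns, whereas the system with one unknown per type has at least $|\cY|^J$.

For a general outcome, $\varphi_{b,S}$ is a maximum of finitely many linear functions of the densities. Hence \eqref{eq:main} is equivalent to the linear moment inequalities obtained by assigning these functions to the sets of a Borel partition of $\mathcal D\times\cY$. We do not study the finite-sample behavior of the resulting tests.

\appendix
\section{Proofs of Main Results}
Write $X=(j^*,Y_{j^*})$ and $X_z=(D_z,Y_{D_z})$. We say that $X$ has density $f$ on an event $E$ if $Q(\{X\in\cdot\}\cap E)$ has $\mu$-density $f$. An independent $Z$ can always be adjoined, so $P$ is compatible exactly when some distribution over types gives each $X_z$ the density $p_z$. For an indexed family we write $u(S)=\sum_{i\in S}u_i$. Pointwise statements hold almost everywhere.

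\subsection{Proof of Theorem \ref{thm:main}}
The theorem follows from two lemmas. They hold for any probability densities $m$ and $p_z$ with respect to $\mu$.

\begin{lemma}\label{lem:flow}
$P$ is compatible if and only if condition {\rm(a)} holds and, for every $b$, the system \eqref{eq:F1}--\eqref{eq:F3} has a nonnegative measurable solution.
\end{lemma}

\begin{proof}
Suppose $P$ is compatible. Then $X=X_\base$ has density $m$. For $k\ne j$ and $1\le s\le L_j$,
\[
\{D_{z_{js}}=k\}=\{j^*=k,\tau_j>s\},\qquad
\{D_{z_{js}}=j\}=\{j^*=j\}\cup\{j^*\ne j,\tau_j\le s\}.
\]
Take differences in $s$. On $\{j^*\ne j,\tau_j=s\}$, the variable $X$ has density $g_{js}$, and $(j,Y_j)$ has density $r_{js}$ if $s\le L_j$. So these functions are nonnegative.

Fix $b$. By Assumption \ref{as:layer}(iii), the events $\{D_b=j^*\}$ and $E_i$, $i\in H_b$, partition the sample space. Let $e$ be the density of $X=X_b$ on the first event, and let $u_i$ and $v_i$ be the densities of $X$ and $X_b$ on $E_i$. This gives \eqref{eq:F1}, \eqref{eq:F3} and the first two bounds in \eqref{eq:F2}. By Assumption \ref{as:layer}(ii), the events $\{D_b\notin A_b\}$ and $E_{js}$, $s>\ell_j$, are disjoint subsets of $\{j^*\ne j,\tau_j>\ell_j\}$. The density of $X$ is $p_bI\{k\notin A_b\}$ on $\{D_b\notin A_b\}$ and $p_{j\ell_j}I\{k\ne j\}$ on the containing event. This gives the third bound, and with it $c_j\ge0$.

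For the converse, put $u_{js}=v_{js}=0$ and $E_{js}=\emptyset$ if $(j,s)$ lies in no $H_b$. We generate a type in three steps. Draws are conditionally independent given what precedes them, and are arbitrary on null events.

\emph{Step 1.} Draw $X=(j^*,Y_{j^*})$ with density $m$. Let $x=(k,y)$ be its value.

\emph{Step 2.} Evaluate all functions at $x$. Note that $\sum_sg_{js}=m$ for $j\ne k$. If $j\ne k$ lies in no bundle, let $\tau_j=s$ with probability $g_{js}/m$. For each bundle $b$, let $D_b=k$ with probability $e/m$, and let $D_b=j$ with probability $\sum_su_{js}/m$ for $j\in A_b\setminus\{k\}$. These probabilities sum to one by \eqref{eq:F1}, since $u_{ks}\le g_{ks}=0$.

Put $\kappa=p_bI\{k\notin A_b\}$. If $k\notin A_b$, all $v_i$ with $i\in H_b$ vanish and $e=p_b$. So $D_b\notin A_b$ has probability $\kappa/m$. For $j\in A_b\setminus\{k\}$ define, with $0/0=0$,
\[
a_{js}=\kappa\,\frac{(g_{js}-u_{js})I\{s>\ell_j\}}{\sum_{s'>\ell_j}(g_{js'}-u_{js'})}.
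\]
The denominator equals $p_{j\ell_j}-\sum_{s'>\ell_j}u_{js'}$, which is at least $\kappa$ by \eqref{eq:F2}. Hence $0\le a_{js}\le g_{js}-u_{js}$ and $\sum_sa_{js}=\kappa$. Draw $\tau_j=s$ with probability proportional to $u_{js}$ if $D_b=j$, to $a_{js}$ if $D_b\notin A_b$, and to $g_{js}-u_{js}-a_{js}$ otherwise. In each case the weights sum to $m$ times the probability of that case. Therefore $X$ has density $g_{js}$ on $\{j^*\ne j,\tau_j=s\}$ and density $u_{js}$ on $E_{js}$.

Set $D_\base=k$. Set $D_{z_{js}}=j$ if $j=k$ or $s\ge\tau_j$, and $D_{z_{js}}=k$ otherwise. Assumptions \ref{as:default} and \ref{as:layer} hold, because $a_{js}=0$ for $s\le\ell_j$ and $u_{js}=0$ for $s>h_j$.

\emph{Step 3.} By \eqref{eq:F3}, the event $E_{js}$ has probability $\int v_{js}\,d\mu$. For $s\le L_j$, the event $\{j^*\ne j,\tau_j=s\}$ has probability $\int g_{js}\,d\mu=\int r_{js}\,d\mu$, since $p_{j,s-1}$ and $p_{js}$ both integrate to one. For $j\ne j^*$, draw $Y_j$ with density proportional to $v_{js}(j,\cdot)$ on $E_{js}$. On the rest of $\{j^*\ne j,\tau_j=s\}$, use a density proportional to $(r_{js}-v_{js})(j,\cdot)$ if $s\le L_j$, and any law if $s=L_j+1$. The masses agree, so $(j,Y_j)$ has density $v_{js}$ on $E_{js}$, and density $r_{js}$ on $\{j^*\ne j,\tau_j=s\}$ for $s\le L_j$.

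Now $X_\base$ has density $m$, and $X_b$ has density $e+v(H_b)=p_b$. The density of $X_{z_{js}}$ is $\sum_{s'>s}g_{js'}=p_{js}$ where $k\ne j$, and $m+\sum_{s'\le s}r_{js'}=p_{js}$ where $k=j$.
\end{proof}

We use the following theorem of Edmonds (1970) and Shapley (1971). Let $F$ be a submodular function on the subsets of a finite set $H$, with $F(\emptyset)=0$. For an ordering $\sigma$ of $H$, let $T^\sigma_i$ be the set of predecessors of $i$, and let $d^\sigma_i=F(T^\sigma_i\cup\{i\})-F(T^\sigma_i)$. Then
\[
\{d\in\mathbf R^H:d(S)\le F(S)\text{ for all }S,\ d(H)=F(H)\}
\]
is the convex hull of the vectors $d^\sigma$.

\begin{lemma}\label{lem:cut}
Suppose condition {\rm(a)} holds, and fix $b$. The system \eqref{eq:F1}--\eqref{eq:F3} has a nonnegative measurable solution if and only if \eqref{eq:main} holds for all $S\subseteq H_b$.
\end{lemma}

\begin{proof}
Write $H=H_b$. Given a solution, put $f=m-u(S)+v(S)$. Then $f\ge0$, and $\int f\,d\mu=1$ by \eqref{eq:F3}. By \eqref{eq:F2}, $u(S)\le G_b(\cdot,S)$, so $f\ge m-G_b(\cdot,S)$. By \eqref{eq:F1} and \eqref{eq:F2},
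\[
f\ge e+v(S)=p_b-v(H\setminus S)\ge p_b-R_b(\cdot,S).
\]
Thus $f\ge\varphi_{b,S}$, which proves \eqref{eq:main}.

Conversely, assume \eqref{eq:main}. Define
\[
\alpha_x(S)=\min\{m(x),G_b(x,S)\},\qquad\beta_x(S)=m(x)-p_b(x)+R_b(x,S),
\]
and $F_x(S)=\min\{\alpha_x(S),\beta_x(S)\}=m(x)-\varphi_{b,S}(x)$. Sums of nondecreasing submodular functions, and their minima with constants, are nondecreasing and submodular. So $\alpha_x$ has both properties, and $\alpha_x(\emptyset)=0$. The function $\beta_x$ is modular and nonincreasing.

The function $F_x$ is submodular. If the same function attains the minimum at $S$ and at $T$, the required inequality follows from the submodularity of that function. Otherwise we may assume $F_x(S)=\alpha_x(S)$ and $F_x(T)=\beta_x(T)$, and then
\[
F_x(S\cap T)+F_x(S\cup T)\le\alpha_x(S\cap T)+\beta_x(S\cup T)\le\alpha_x(S)+\beta_x(T).
\]

We have $\varphi_{b,\emptyset}\ge m$ and $\varphi_{b,H}\ge p_b$, so \eqref{eq:main} forces equality in both. Hence $F_x(\emptyset)=0$ and $F_x(H)=m(x)-p_b(x)$. The function $F(S)=\int F_x(S)\,d\mu(x)$ is submodular, is nonnegative by \eqref{eq:main}, and vanishes at $\emptyset$ and $H$. By the Edmonds--Shapley theorem, there are probabilities $\pi_\sigma$ with
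\begin{equation}\label{eq:mix}
\sum_\sigma\pi_\sigma\int d^\sigma_i(x)\,d\mu(x)=0\quad\text{for all }i,
\qquad d^\sigma_i(x)=F_x(T^\sigma_i\cup\{i\})-F_x(T^\sigma_i).
\end{equation}

Fix $\sigma$ and $x=(k,y)$. Let $u^\sigma_i$ and $v^\sigma_i$ be the positive and negative parts of $d^\sigma_i(x)$, and put $\Delta_i=\alpha_x(T^\sigma_i\cup\{i\})-\alpha_x(T^\sigma_i)$. Let $i=(j,s)$. If $j\ne k$, adding $i$ leaves $\beta_x$ unchanged, so $0\le d^\sigma_i(x)\le\Delta_i$. If $j=k$, it leaves $\alpha_x$ unchanged, so $-r_i(x)\le d^\sigma_i(x)\le0$. In both cases $u^\sigma_i\le\Delta_i$ and $v^\sigma_i\le r_i$. By submodularity and telescoping, for every $S$,
\[
u^\sigma(S)\le\sum_{i\in S}\big[\alpha_x((T^\sigma_i\cap S)\cup\{i\})-\alpha_x(T^\sigma_i\cap S)\big]=\alpha_x(S).
\]
The sets $S=\{i\}$ and $S=\{(j,s):\ell_j<s\le h_j\}$ give the rest of \eqref{eq:F2}. The set $S=H$ gives $e^\sigma:=m-u^\sigma(H)\ge0$. Finally, $u^\sigma(H)-v^\sigma(H)=F_x(H)=m-p_b$, so \eqref{eq:F1} holds.

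All these functions are measurable in $x$. Their average with weights $\pi_\sigma$ still satisfies \eqref{eq:F1} and \eqref{eq:F2}, and it satisfies \eqref{eq:F3} by \eqref{eq:mix}.
\end{proof}

For Remark \ref{rem:forbid}, add to \eqref{eq:F2} the constraints $u_{js}(k,\cdot)=0$ for the forbidden pairs. Both proofs then go through with the modified $G_b$.

\subsection{Proof of Theorem \ref{thm:nobase}}
We first show that $P$ is compatible if and only if (a) holds and some measurable $m$ satisfies
\begin{equation}\label{eq:exists}
M\le m\le U,\qquad\int m\,d\mu=1,\qquad\int\varphi_{b,S}(x;m(x))\,d\mu(x)\le1\quad\text{for all }b,S .
\end{equation}
Suppose $P$ is compatible. The variable $X$ always equals one of the $X_z$, so it has a density $m\le\sum_zp_z$. It equals $X_z$ whenever $D_z\notin A_z$, so $m\ge M$. Adjoin a base state with $D_\base=j^*$. The two lemmas then give (a) and the rest of \eqref{eq:exists}; the bound $m\le p_{k1}$ is $r_{k1}\ge0$. Conversely, (a) and $M\le m\le U$ imply condition (a) of Theorem \ref{thm:main} for the enlarged design with $p_\base=m$. Apply the lemmas and discard $D_\base$.

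Inserting $t=m(x)$ shows that \eqref{eq:exists} implies \eqref{eq:nobase}. For the converse, let $C$ be the set of pairs $((\xi_{b,S}),\eta)$ such that some $m$ with $M\le m\le U$ has $\int m\,d\mu=\eta$ and $\int\varphi_{b,S}(x;m(x))\,d\mu\le\xi_{b,S}$ for all $b,S$. The measure $\mu$ is finite and $p_z\le|\cZ|$, so $\{m:M\le m\le U\}$ is convex and weakly compact in $L^2(\mu)$. Each $\varphi_{b,S}$ is convex and uniformly Lipschitz in $t$, so its integral is convex and weakly lower semicontinuous in $m$. Hence $C$ is nonempty, convex and closed.

If \eqref{eq:exists} has no solution, the vector of ones lies outside $C$. Strict separation gives $(w,\lambda)$ with
\[
\inf_C\Big\{\sum w_{b,S}\xi_{b,S}-\lambda\eta\Big\}>\sum w_{b,S}-\lambda .
\]
Here $w\ge0$, because $C$ is closed under increasing $\xi$. Taking for $m$ a measurable pointwise minimizer in \eqref{eq:nobase} shows that \eqref{eq:nobase} fails.

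It remains to prove the last claim. As a function of $t$, each summand of $G_b$ has slopes in $\{0,1\}$, and so does $-R_b$. The slopes of $\varphi_{b,S}$ are therefore integers between $1-|A_b|$ and $1$. For fixed $x$, the minimand in \eqref{eq:nobase} is convex and piecewise linear. Its pieces do not depend on $(w,\lambda)$, and its slopes have the form $\sum n_{b,S}w_{b,S}-\lambda$. In the interior of each cone these slopes have constant signs. So one $t$ is a minimizer throughout the interior, and by continuity throughout the cone. Both sides of \eqref{eq:nobase} are thus linear on each cone. The cones are pointed, since $w\ge0$ and $\lambda=0$ is among the hyperplanes, so their extreme rays generate them. \qed

\subsection{Proof of Corollary \ref{cor:disjoint}}
Here $H_b$ can be identified with $A_b$. Let $m\ge M$ be a probability density. Then $\varphi_{b,\emptyset}=m$. For $S\ne\emptyset$, we have $\varphi_{b,S}=p_b$ where $k\notin A_b$, and
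\[
\varphi_{b,S}=\max\big\{mI\{S=\{k\}\},\ p_bI\{k\in S\}\big\}\quad\text{where }k\in A_b .
\]
So \eqref{eq:main} is automatic unless $S=\{j\}$, and in that case it is (c) with $m$ in place of $M$. Necessity follows because the density of $X$ is at least $M$.

Now assume (a)--(c). If there is a base state, then $M\ge p_\base$, so (a) gives $M=p_\base$ and Theorem \ref{thm:main} applies. Otherwise let $z_0$ be a first rung or a bundle. Since $\int M\,d\mu\le1\le\int\max\{M,p_{z_0}\}\,d\mu$, there is $\theta\in[0,1]$ such that $m=M+\theta(p_{z_0}-M)_+$ integrates to one. We have $m=M$ where $k\notin A_{z_0}$, and $m\le\max\{M,p_{z_0}\}$ everywhere. No treatment has both a rung and a bundle, so $m\le U$ and (c) holds with $m$ in place of $M$. Thus \eqref{eq:exists} holds. \qed

\subsection{Proof of Theorem \ref{thm:graph}}
(a) If the sets are disjoint, regard every value other than $\base$ as a bundle and apply Corollary \ref{cor:disjoint}. Its condition (a) sums cells $(z;k,y)$ with $k\notin A_z$, at most one for each $(k,y)$. These are exclusive because each reveals $X$. Its condition (c) bounds by one the sum of the cells $(b;k,y)$ with $k\notin A_b$ and, for each $y$, one cell $(z;j,y)$ with $z=b$ or $j\notin A_z$. The latter cells reveal different values of $Y_j$, and each forces $D_b\in A_b$. So both conditions are independent set inequalities.

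Suppose instead that $j\in A_z\cap A_{z'}$ with $z\ne z'$. We adapt the obstruction that Bonet (2001) found in the model without restrictions on choice. Fix $k\ne j$ and two outcome values, labeled $0$ and $1$. Give probability $1/2$ to each of
\[
(z;k,1),\ (z;j,1),\ (z';k,1),\ (z';j,0),\quad\text{and}\quad(z'';k,0),\ (z'';k,1)\ \text{ for all }z''\ne z,z'.
\]
Compatibility would require $Y_k=0$ with probability $1/2$. On that event $D_z=D_{z'}=j$, so $Y_j$ would equal both $1$ and $0$. Hence the array is not compatible.

Types with default $k$, with $D_z,D_{z'}\in\{j,k\}$ and with $D_{z''}=k$ are allowed for all outcomes. So two listed cells are exclusive only if they share an instrument value or give one potential outcome two values. Among the cells with treatment $k$, exclusive pairs have different outcomes, so no three are pairwise exclusive. The cell $(z;j,1)$ excludes only $(z;k,1)$ and $(z';j,0)$, which do not exclude each other. The cell $(z';j,0)$ is symmetric. Thus no three listed cells are pairwise exclusive, and all independent set inequalities hold.

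(b) Consider the face of the polytope of compatible arrays on which only the cells
\[
(\base;0,0),\ (\base;0,1),\ (z_{j1};0,0),\ (z_{j1};j,0),\ (b;j,0),\qquad1\le j\le n,
\]
can have positive probability. As coordinates, use the probabilities $\alpha$ of $(\base;0,1)$, $\beta_j$ of $(z_{j1};0,0)$ and $\gamma_j$ of $(b;j,0)$. Since $\sum\gamma_j=1$, they range over an affine space of dimension $2n$. Let $\delta_i$ be the $i$th unit vector. The types in this face give the points $(1,0,\delta_i)$, and the points $(0,\beta,\delta_i)$ with $\beta\in\{0,1\}^n$ and $\beta_i=0$. All of them satisfy
\begin{equation}\label{eq:facet}
(n-1)\alpha+\sum_j\beta_j\le n-1 .
\end{equation}

Let $n=2$. The point with all coordinates $1/2$ violates \eqref{eq:facet}. With default $0$, the possible values of $(D_{z_{11}},D_{z_{21}},D_b)$ are $(0,0,0)$, $(1,0,1)$, $(0,2,2)$, $(1,2,1)$ and $(1,2,2)$. So the only exclusive pairs of listed cells at different instrument values join $(z_{j1};0,0)$ to $(\base;0,1)$ and to $(b;j,0)$. Together with the pairs at a common instrument value, they form a five-cycle with three pendant edges. This graph has no triangle, so the point satisfies all independent set inequalities.

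Let $n\ge3$. Inequality \eqref{eq:facet} is strict at $(0,0,\delta_1)$. It is tight at the $2n$ points $(1,0,\delta_i)$ and $(0,\mathbf 1-\delta_i,\delta_i)$, which are linearly independent because the vectors $\mathbf 1-\delta_i$ are. So the face has dimension $2n$, and \eqref{eq:facet} defines one of its facets. A system with zero-one coefficients is equivalent to a finite one. If it were sharp, one of its inequalities, or a nonnegativity constraint, would define this facet. That inequality would have coefficients on $\alpha$ and $\beta_1$ in the ratio $n-1\ge2$. But in our coordinates both coefficients lie in $\{-1,0,1\}$. \qed

\subsection{Proof of Theorem \ref{thm:noY}}
If $j\notin A_z$, then $D_z=j$ implies $j^*=j$, which gives necessity. Conversely, choose a probability vector $\pi$ whose $j$th entry is at least the $j$th maximum, and draw $j^*$ from $\pi$. Given $j^*=k$, treat the values $z$ independently. If $k\notin A_z$, set $D_z=k$ with probability $P\{D=k\mid Z=z\}/\pi_k$. The event that $D_z$ is still unassigned has probability $P\{D\in A_z\mid Z=z\}$. On that event, draw $D_z$ from the law of $D$ given $Z=z$ and $D\in A_z$. \qed

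\subsection{Proof of Theorem \ref{thm:limits}}
In this proof $p_z(x)$ denotes a cell probability. Call $z$ \emph{broad} if $|A_z|\ge2$.

\medskip\noindent\emph{Part (a).} For $x=(k,y)$, take nonnegative unknowns $m(x)$ and $e_z(x)$, unknowns $q_j(x,y')$ for $j\ne k$, and unknowns $q_{zj}(x,y')$ for $j\in A_z\setminus\{k\}$. Read all other $q_{zj}$ as zero. Impose $\sum_xm(x)=1$, $0\le q_{zj}\le q_j$ and
\begin{gather*}
\sum_{y'}q_j(x,y')=m(x),\qquad e_z(x)+\sum_{j,y'}q_{zj}(x,y')=m(x),\\
p_z(j,y')=e_z(j,y')+\sum_xq_{zj}(x,y').
\end{gather*}
If $P$ is compatible, a solution is given by the probabilities of $\{X=x\}$, $\{X=x,D_z=k\}$, $\{X=x,Y_j=y'\}$ and $\{X=x,Y_j=y',D_z=j\}$.

Conversely, draw $X=x$ from $m$. For each broad $z$, draw $D_z$ with weight $e_z(x)$ on $k$ and weight $\sum_{y'}q_{zj}(x,y')$ on $j$. For $j\in A_z\setminus\{k\}$, draw $Y_j$ in proportion to $q_{zj}(x,\cdot)$ if $D_z=j$, and to $(q_j-q_{zj})(x,\cdot)$ otherwise. No $Y_j$ is drawn twice, because $\omega\le1$. Draw each remaining $Y_j$, $j\ne k$, in proportion to $q_j(x,\cdot)$. If $A_z=\{j\}$ with $j\ne k$, set $D_z=j$ with probability $q_{zj}(x,Y_j)/q_j(x,Y_j)$. Set every unassigned $D_z$ to $k$. The unknowns are now the probabilities listed above, so the last equation shows that $X_z$ has law $p_z$.

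\medskip\noindent\emph{Part (b), algorithm.} For a family of zero-one polytopes, membership can be decided in polynomial time if linear functions can be maximized in polynomial time (Gr\"otschel, Lov\'asz and Schrijver, 1988, Theorem 6.4.9). It therefore suffices to maximize $\sum_zw_z(X_z)$ over types, for given rational weights. We try each value $x=(k,y)$ of $X$. Values $z$ with $A_z\subseteq\{k\}$ then contribute a constant. For $j\ne k$, let $N_j$ be the set of broad values that encourage $j$, so $|N_j|\le2$. For $W\subseteq N_j$, put
\[
V_j(W)=\max_{y'}\Big[\sum_{z\in W}w_z(j,y')+\sum_{z:\,A_z=\{j\}}\max\{w_z(j,y'),w_z(x)\}\Big].
\]
We must choose disjoint sets $W_j\subseteq N_j$ to maximize $\sum_jV_j(W_j)$ plus the sum of $w_z(x)$ over the broad values in no $W_j$.

Form a multigraph with a node for each broad value and a node for each $j\ne k$. Join $j$ to each $z\in N_j$ with weight $V_j(\{z\})-V_j(\emptyset)$. If $N_j=\{z,z'\}$, also join $z$ to $z'$ with weight $V_j(N_j)-V_j(\emptyset)$. Join each broad $z$ to a new node of its own with weight $w_z(x)$. The edges created for one $j$ meet pairwise, so a matching uses at most one of them. Hence the choices of $(W_j)$ correspond to the matchings that cover all broad values, and the objective is the weight of the matching plus a constant. A heaviest such matching can be found in polynomial time (Edmonds, 1965).

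\medskip\noindent\emph{Part (b), lower bound.} Let $n\ge4$ be even. The treatments are $0$ and the edges of the complete graph $K_n$. There is a base state, a value $z_v$ that encourages the edges at $v$ for each vertex $v$, and a value $z_f$ that encourages $f$ alone for each edge $f$. Given a vector $\xi=(\xi_f)$, set
\[
p_\base(0,0)=1,\quad p_{z_v}(f,1)=\xi_f\ \ (f\ni v),\quad p_{z_f}(f,0)=1-\xi_f,\quad p_{z_f}(0,0)=\xi_f,
\]
and set all other cells to zero.

Suppose this array is compatible. Then $Q\{Y_f=1\}\ge\xi_f$ and $Q\{Y_f=0\}\ge1-\xi_f$, so both are equalities. Hence $\{D_{z_v}=f\}=\{Y_f=1\}$ almost surely for both ends $v$ of $f$. Each $D_{z_v}$ is an edge at $v$, so $\{f:Y_f=1\}$ is a random perfect matching whose indicator has mean $\xi$. Conversely, given such a matching, let $Y_f$ be the indicator that it contains $f$, and let $j^*=0$ and $Y_0=0$. Let $D_{z_v}$ be the matching edge at $v$, and let $D_{z_f}=f$ exactly when $Y_f=0$. This generates the array.

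Substituting the array into a linear description of $\mathcal P$ thus gives a linear description of the perfect matching polytope of $K_n$. Every such description has size $2^{\Omega(n)}$ (Rothvoss, 2017), and $J=1+n(n-1)/2$.

\medskip\noindent\emph{Part (c).} By Carath\'eodory's theorem, a compatible array is a mixture of at most $J|\cY||\cZ|+1$ types. Given these types, the mixture can be found by linear programming, so the problem is in NP. For hardness we reduce from graph $3$-colorability, which is NP-complete (Garey, Johnson and Stockmeyer, 1976). The reduction is in the spirit of Pitowsky (1991), and it limits the overlap by the cycles of copies used by Tovey (1984).

Given a graph, consider the pairs $(v,c)$ of a vertex and one of three colors. Two pairs \emph{conflict} if they have the same vertex and different colors, or adjacent vertices and the same color. For each pair, create one treatment, called a copy, for every conflict in which the pair takes part. Each pair has at least two copies, which we arrange in a directed cycle. Add a treatment $0$ and a base state with $p_\base(0,0)=1$. Then add the following instrument values.
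\begin{itemize}
\item For each arc $j\to j'$, add a value with $A_z=\{j,j'\}$, $p_z(j,1)=1/3$ and $p_z(j',0)=2/3$.
\item For each conflict, with copies $j$ and $j'$, add a value with $A_z=\{j,j'\}$ and $p_z(j,1)=p_z(j',1)=p_z(0,0)=1/3$.
\end{itemize}
Every copy lies in exactly three sets.

Suppose the array is compatible. The two arcs at a copy $j$ force $Q\{Y_j=1\}=1/3$. Each arc $j\to j'$ forces $Y_{j'}\le Y_j$, so all copies of $(v,c)$ share one outcome $Y_{v,c}$. At the value for a conflict, the events $\{D_z=j\}$ and $\{Y_j=1\}$ coincide almost surely, and likewise for $j'$. So conflicting pairs almost never both have outcome one. In particular, the three events $\{Y_{v,c}=1\}$ at a vertex are disjoint and have total probability one. The outcomes therefore define a proper coloring almost surely.

Conversely, take a proper coloring and permute its colors uniformly at random. Give each copy of $(v,c)$ outcome one exactly when $v$ has color $c$, and let $j^*=0$ and $Y_0=0$. At an arc $j\to j'$, choose $j$ if $Y_j=1$ and $j'$ otherwise. At a conflict, choose the copy with outcome one if there is one, and $0$ otherwise. This generates the array. \qed

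\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Y., Huang, S., Moon, S., Santos, A., Shaikh, A.~M. and Vytlacil, E.~J. (2026). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220.

Bai, Y., Huang, S. and Tabord-Meehan, M. (2026). Sharp testable implications of encouragement designs. arXiv:2411.09808, version of October 2026.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.

Bonet, B. (2001). Instrumentality tests revisited. \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 48--55.

Boushehrian, A., Badri, M.~R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

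Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards B} 69, 125--130.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

Fang, Z., Santos, A., Shaikh, A.~M. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica} 91, 299--327.

Galichon, A. and Henry, M. (2011). Set identification in models with multiple equilibria. \emph{Review of Economic Studies} 78, 1264--1298.

Garey, M.~R., Johnson, D.~S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science} 1, 237--267.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Heckman, J.~J. and Pinto, R. (2018). Unordered monotonicity. \emph{Econometrica} 86, 1--35.

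Imbens, G.~W. and Angrist, J.~D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.

Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851, version of November 2026.

K\'edagni, D. and Mourifi\'e, I. (2020). Generalized instrumental inequalities: testing the instrumental variable independence assumption. \emph{Biometrika} 107, 661--675.

Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.

Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.

Lee, S. and Salani\'e, B. (2026). Treatment effects with targeting instruments. arXiv:2007.10432.

Miranda, R.~E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. \emph{Mathematical Programming} 50, 395--414.

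Rothvoss, T. (2017). The matching polytope has exponential extension complexity. \emph{Journal of the ACM} 64, article 41.

Shapley, L.~S. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1, 11--26.

Song, Y., Guo, F.~R., Chan, K.~C.~G. and Richardson, T.~S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

Tovey, C.~A. (1984). A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8, 85--89.

\endgroup
\end{document}
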